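# Design-Based Efficiency Bounds for Confidence Limits Under Informative Poisson Sampling with Hidden Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for informative sampling has relied on a superpopulation model and on moment conditions for the sampling weights. We develop a theory for confidence limits that needs neither. The population is a fixed list with outcomes in $[0,1]$, and sampling is Poisson. The analyst sees the weights of sampled units and knows nothing about the others. Nonresponse is unrestricted and is handled by worst-case imputation.

We give an explicit lower bound on the expected shortfall of any lower confidence limit with guaranteed coverage $1-\alpha$. The bound holds at each individual population, even for limits that use a labelled frame and were designed for that population. A single limit, free of tuning, has guaranteed coverage and attains the bound at all populations at once. It does so within a constant factor for each $\alpha<1/2$, and within a factor $1+o(1)$ as $\alpha\to0$, uniformly over populations and weights.

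At a fixed level, under Lindeberg's condition with diverging variance, the sharp bound is that of the Horvitz–Thompson estimator, so auxiliary information gives no first-order gain. For binary outcomes an exact limit of Clopper–Pearson type attains this bound, and we find the order of a known cap on the weights at which the bounds cease to hold. A modified limit is valid under negatively dependent designs.

## 1 Introduction

A probability sample supports conclusions about a population through its randomization alone. Most users of a survey, however, did not design it. They receive the sampled records with a column of weights, and the weights of the remaining units are hidden from them. When the weights are related to the outcome given the available covariates, the sampling is informative (Pfeffermann, 1993).

Morikawa, Terada and Kim (2025) treated the weights as random variables and derived the semiparametric efficiency bound for this situation. Morikawa, Beppu and Aida (2023) extended the theory to nonresponse and external summary statistics. Their estimators improve on that of Horvitz and Thompson (1952) by using the population size and covariates known outside the sample. The theory assumes independent and identically distributed units and moments of the weights, and the second paper calls for a finite-population framework.

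Such a framework meets a classical obstacle. For a fixed labelled population, no design-unbiased estimator is uniformly best (Godambe, 1955; Godambe and Joshi, 1965; Basu, 1971), because a procedure can be tailored to perform perfectly at any chosen population. Optimality results therefore discard the labels (Hartley and Rao, 1968), take a worst case over populations (Aronow and Lopatto, 2026), or return to a superpopulation (Armstrong, 2022; Chiba and Morikawa, 2026). Heavy-tailed weights are a second obstacle. The semiparametric bound can then be infinite, and weighted estimators need not be asymptotically normal (Khan and Tamer, 2010; Ma and Wang, 2020).

More is known for independent and identically distributed data. Confidence limits for importance-weighted means have been obtained by empirical likelihood, betting and logarithmic smoothing (Karampatziakis et al., 2020; Waudby-Smith et al., 2024; Sakhi et al., 2024). Lower bounds on interval width follow from Kullback–Leibler projections (Shekhar and Ramdas, 2023; Deep et al., 2025). Those arguments change a distribution slightly. They do not carry over directly to a labelled finite population, where an altered unit is recognized as soon as it is sampled.

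This study shows that hidden weights remove the first obstacle, and in a way that also deals with the second. A unit whose weight has been made very large looks exactly like a unit that happened not to be sampled. We turn this observation into an exact change of measure between a given population and a mixture of others. For bounded outcomes under Poisson sampling, it yields an efficiency bound for confidence limits at every population. We then construct one limit that is valid in finite samples and attains the bound at all populations, with the sharp constant as the confidence level tends to one. No limiting distribution or moment condition is involved.

## 2 Basic Setup

### 2.1 Notation

A population is a fixed list $(x_i,z_i,w_i,y_i,r_i)$, $i=1,\dots,N$. Here $x_i$ and $z_i$ are covariates, $w_i\in[1,\infty)$ is the sampling weight, and $y_i\in[0,1]$ is the outcome. The indicator $r_i\in\{0,1\}$ records whether unit $i$ would report its outcome if sampled. No relation among these quantities is assumed. The sampling indicator $\delta_i$ satisfies $P(\delta_i=1)=p_i=1/w_i$. Except in §4.3, we assume the following.

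**Condition 1 (Poisson sampling).** The indicators $\delta_1,\dots,\delta_N$ are independent.

The analyst observes $N$ and, with their labels,
$$(x_i,\ z_i,\ \delta_i,\ \delta_iw_i,\ \delta_ir_i,\ \delta_ir_iy_i),\qquad i=1,\dots,N.$$
A procedure may also use independent external data whose law does not depend on the weights or outcomes. This covers the information available in all three settings of Morikawa et al. (2023). The target is the total $Y=\sum_iy_i$.

**Definition 1.** A lower confidence limit $L$ is *valid* at level $\alpha\in(0,1)$ if $P(L>Y)\le\alpha$ for every population. It is *valid under the cap* $B$ if this holds for every population with $\max_iw_i\le B$.

Put
$$a_i=r_iy_i,\qquad T=\sum_{i=1}^Na_i,\qquad \ell=\log(1/\alpha).$$
Setting unreported outcomes to zero does not change the data. Validity is therefore equivalent to $P(L>T)\le\alpha$ for every population. The gap $Y-T$ cannot be closed without an assumption on the response mechanism (Manski, 1989), and it is zero under full response. We judge a limit by its *shortfall* $T-L$. Upper limits are obtained by applying a lower limit to $1-y_i$.

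If the file contains respondents only, and its weights are the true inverse probabilities of being sampled and responding, independently across units, then the full-response case applies.

### 2.2 Estimators under informative sampling

The Horvitz–Thompson estimator of $T$, its variance and the usual variance estimator are
$$\hat T=\sum_i\delta_iw_ia_i,\qquad \sigma^2=\sum_i(w_i-1)a_i^2,\qquad \hat\sigma^2=\sum_i\delta_iw_i(w_i-1)a_i^2 .$$
For numbers $c_i$ determined by the frame, the augmented estimator and its variance are
$$\hat T_c=\sum_i\{\delta_iw_ia_i+(1-\delta_iw_i)c_i\},\qquad \sigma_c^2=\sum_i(w_i-1)(a_i-c_i)^2. \tag{1}$$
Among choices $c_i=C(x_i)$, the variance is smallest when $C(x)$ is the mean of $a_i$ over the units with $x_i=x$, weighted by $w_i-1$. Under full response this is the finite-population form of the efficient augmentation of Morikawa et al. (2025).

Results at a fixed level concern sequences of populations satisfying the next condition. The other results do not use it.

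**Condition 2 (Lindeberg).** $\sigma\to\infty$, and $\sigma^{-2}\sum_i(w_i-1)a_i^2\,1(w_ia_i>\epsilon\sigma)\to0$ for every $\epsilon>0$.

We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3 Design-Based Efficiency Bounds

### 3.1 Efficiency bound for arbitrary weights

For $s>0$, define
$$h_i(s)=1+w_i(e^{sa_i}-1),\qquad \Psi(s)=\sum_{i=1}^N\{sa_i-p_i\log h_i(s)\}.$$
Each $\log h_i$ is concave, so $\Psi$ is convex, with $\Psi(0)=\Psi'(0)=0$. The efficiency bound is
$$\Delta=\inf_{s>0}\frac{\ell+\Psi(s)}{s}. \tag{2}$$
Under full response, let $\bar\Delta$ be the same quantity for the outcomes $1-y_i$.

**Theorem 1.** *Assume Condition 1 and let $\alpha<1/2$. For every valid limit $L$ and every population,*
$$E(T-L)_+\ \ge\ \max\left\{\frac14\left(1-\frac{\log2}{\ell}\right)^2,\ 1-4\ell^{-1/3}\right\}\Delta .$$
*Under full response, any interval $[L,U]$ that covers $Y$ with probability at least $1-\alpha$ at every population satisfies, at every population,*
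$$E(U-L)\ge(1-4\ell^{-1/3}-\alpha)(\Delta+\bar\Delta).$$

The limit $L$ need not be regular, linear or invariant under relabelling. It may be chosen with complete knowledge of the population at which it is evaluated. Unlike a local minimax bound, Theorem 1 involves no supremum over neighbouring populations.

The first factor is about $0.16$ at $\alpha=0.025$. The second is informative only for very small $\alpha$, and its role is to identify the sharp constant. The proof of the first inequality alters outcomes only by setting them to zero. That inequality, and Theorem 2 below, therefore also hold at binary populations for limits that are valid only for binary outcomes.

### 3.2 Efficiency bound at a fixed level

When a normal approximation is available, the sharp constant can be found at every level.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and assume Conditions 1 and 2. Every sequence of valid limits satisfies*
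$$\limsup P(T-L\le t\sigma)\le\Phi(t-z_\alpha)\qquad\text{for all }t>0. \tag{3}$$

The right side is the limiting probability for $\hat T-z_\alpha\sigma$. Thus the population size, the frame covariates and external summaries of them cannot improve a valid limit to first order.

**Corollary 1.** *Assume Condition 1. Suppose that, along one sequence of populations satisfying Condition 2, a sequence of limits has $(T-L)/\sigma\to N(\mu,\rho^2)$ in distribution with $0<\rho<1$. Then its smallest coverage probability over all populations tends to zero.*

The corollary applies to Wald limits based on (1) whenever they are asymptotically normal and $\sigma_c/\sigma\to\rho\in(0,1)$. It does not contradict the semiparametric theory, which describes a fixed distribution and smooth perturbations of it. The effect resembles that found by Bahadur and Savage (1956). Here, however, valid limits with the usual rate exist, and only their constant is affected. In §4.4 we show how knowledge of a cap restores the gain.

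## 4 Adaptive Confidence Limits

### 4.1 Optimal limit for arbitrary weights

The product $\prod_ih_i(s)^{\delta_i}$ is computable from the sample and is design-unbiased for $e^{sT}$. For each fixed $s$, Markov's inequality turns it into a valid limit. We take the best of these limits, with no correction for the search over $s$:
$$\hat L=\sup_{s>0}\ \frac1s\left[\sum_{i=1}^N\delta_i\log\{1+w_i(e^{sa_i}-1)\}-\ell\right]. \tag{4}$$

**Theorem 3.** *Under Condition 1, $\hat L$ is valid, and at every population*
$$E(T-\hat L)_+\le(1+\alpha/\ell)\,\Delta .$$

Theorems 1 and 3 together give the main conclusion of the paper.

**Corollary 2.** *Assume Condition 1. For each $\alpha<1/2$ there is a finite constant $C_\alpha$, with $C_\alpha\to1$ as $\alpha\to0$, such that*
$$E(T-\hat L)_+\le C_\alpha\,E(T-L)_+$$
*for every $N$, every population and every valid limit $L$.*

Under full response, using (4) at level $\alpha/2$ on each side gives an interval of expected length at most $(1+\alpha/\ell)(1+\ell^{-1}\log2)(\Delta+\bar\Delta)$. This interval is therefore also asymptotically shortest as $\alpha\to0$, uniformly over populations.

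**Remark 1.** Formula (4) damps large weights logarithmically, at a scale chosen by the data. For small $sa_i$ its summand is close to $\log(1+sw_ia_i)$, the smoothing of Sakhi et al. (2024). The exponential supplies the finite-population correction.

For independent nonnegative variables, Ming, Shen and Wang (2026) showed that a common betting fraction can be optimized without penalty, settling a question of Wang and Zhao (2003). Our proof of validity uses the same association idea, along a path on which each unit has its own fraction.

### 4.2 Optimal limits at a fixed level

For moderate weights, (4) subtracts about $(2\ell)^{1/2}$ standard errors. At $\alpha=0.025$ this is $1.39$ times $z_\alpha$. For binary outcomes the loss can be removed exactly.

Given the sample, let $G_i$ be independent geometric variables on $\{1,2,\dots\}$ with means $w_i$, and write $P_G$ for their law. Define
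$$\hat L_G=\min\Big\{t\in\{0,1,\dots\}:\ P_G\Big(\sum_i\delta_ia_iG_i\le t\Big)>\alpha\Big\}. \tag{5}$$
With equal weights, (5) inverts a binomial tail, as the Clopper–Pearson limit does.

**Theorem 4.** *Assume Condition 1.*

*(i) For binary outcomes and arbitrary weights, $\hat L_G$ is valid and $\hat L_G\ge\hat L$. For fixed $\alpha$, under Condition 2, $\hat L_G=\hat T-z_\alpha\sigma+o_p(\sigma)$, so equality holds in (3).*

*(ii) For outcomes in $[0,1]$ and any $\alpha'\in(0,\alpha)$, there is an $\epsilon>0$, depending only on $\alpha$ and $\alpha'$, with the following property. Let $L=\hat T-z_{\alpha'}\hat\sigma$ if $\hat\sigma>0$ and $\max_i\delta_iw_ia_i\le\epsilon\hat\sigma$, and let $L=0$ otherwise. Then $L$ is valid at level $\alpha$, and $(T-L)/\sigma\to N(z_{\alpha'},1)$ in distribution under Condition 2.*

For binary outcomes, the single limit (5) thus attains the bounds of both Theorems 1 and 2. Part (ii) shows that (3) cannot be improved for general outcomes either.

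**Remark 2.** The usual intervals for weighted counts rest on approximations (Fay and Feuer, 1997; Korn and Graubard, 1998). Limit (5) is a finite-population counterpart of the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). We borrow their device of inserting one unit at a time into a random ordering. With geometric variables it represents the Poisson design exactly.

The direct extension of (5) to nonbinary outcomes is false. For $a=(1,0.9)$, $p=(0.19,0.1)$ and $\alpha=0.19$, it fails on every nonempty sample, an event of probability $0.271$.

### 4.3 Limits under dependent designs

We now replace Condition 1 by a weaker requirement.

**Condition 3 (Negative dependence).** $P(\delta_i=1\text{ for all }i\in F)\le\prod_{i\in F}p_i$ for every set of units $F$.

This holds for stratified simple random, rejective, Sampford and pivotal sampling (Brändén and Jonasson, 2012). Let $u$ be the smallest number in $[1,\infty)$ such that
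$$\{18+(u+1)(u+\log 7u)\}e^{-u}\le\alpha .$$
Then $u=\ell+2\log\ell+O(1)$ as $\alpha\to0$. Define $\hat L_D$ by (4), with $\ell$ replaced by $u+1$ and the supremum restricted to $0<s\le1$.

**Theorem 5.** *For every population and every design satisfying Condition 3, $P(\hat L_D>T)\le\alpha$ and*
$$E(T-\hat L_D)_+\le\frac{u+2}{\ell}\,(\Delta+\ell).$$

The analyst need not know which of these designs was used. The class contains Poisson sampling, so Theorem 1 applies to any competitor that is valid throughout it. If $\alpha\to0$ and $\ell=o(\Delta)$, then at each population $\hat L_D$ asymptotically minimizes the largest expected shortfall over these designs.

### 4.4 Limits under a known cap on the weights

Suppose that all weights are known to be at most $B\ge2$, and put $\kappa_B=-\log(1-1/B)$. For numbers $c_i\in[0,1]$ fixed before sampling, define
$$\hat L_c=\sum_ic_i+\sup_{0<s<\kappa_B}\frac1s\left[\sum_i\delta_i\log\{1+w_i(e^{s(a_i-c_i)}-1)\}-\ell\right].$$

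**Theorem 6.** *Assume Condition 1, and consider populations with $\max_iw_i\le B$, where $B$ may vary along the sequence.*

*(i) Let the outcomes be binary and let $L$ be valid under the cap $B$. If $\alpha\to0$ and $\Delta=o(B\ell)$, then $E(T-L)_+\ge\{1-o(1)\}\Delta$. If $\alpha$ is fixed, Condition 2 holds and $\sigma=o(B)$, then (3) holds.*

*(ii) For outcomes in $[0,1]$, $\hat L_c$ is valid under the cap $B$. If $B\ell^{1/2}=o(\sigma_c)$, then*
$$E(T-\hat L_c)_+\le\{1+o(1)\}(1+\alpha/\ell)(2\ell)^{1/2}\sigma_c .$$
*At a population with $a_i=c_i$ for all $i$, the shortfall of $\hat L_c$ is at most $B\ell$.*

For binary outcomes, the bounds of §3 therefore persist when $B$ is of larger order than $\Delta/\ell$, or than $\sigma$ at a fixed level. They fail when $B$ is of smaller order. In that range augmentation can give real gains, and a limit can again be tailored to any one population, as in Godambe's problem.

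## 5 Analytical Examples

### 5.1 Moderate weights

Differentiation gives
$$\Psi'(s)=\sum_ia_i\frac{(w_i-1)(1-e^{-sa_i})}{1+(w_i-1)(1-e^{-sa_i})}. \tag{6}$$
Hence $\Psi(s)=\{1+o(1)\}s^2\sigma^2/2$ when $s\max_iw_ia_i\to0$. If $\ell^{1/2}\max_iw_ia_i=o(\sigma)$, it follows that $\Delta=\{1+o(1)\}(2\ell)^{1/2}\sigma$. Larger values of $s$ do not matter because $\Psi(s)/s$ is nondecreasing.

### 5.2 Heavy-tailed weights

Let $a_i=1$ and $w_i=(m/i)^{1/\beta}$ for $i\le m$, where $0<\beta<1$, and let $a_i=0$ otherwise. These weights are the quantiles of a Pareto law with infinite mean.

The summands in (6) are monotone in $i$, so the sum is within one of the corresponding integral. As $s\to0$,
$$\Psi'(s)=\{1+o(1)\}\,ms^\beta\beta\int_0^\infty\frac{v^{-\beta}}{1+v}\,dv+O(1).$$
The integral equals $\pi/\sin\pi\beta$. Minimizing in (2) gives, for $1\le\ell=o(m)$,
$$\Delta=\{1+o(1)\}\left(\frac{\pi\beta\,m}{\sin\pi\beta}\right)^{1/(1+\beta)}\left\{\frac{(1+\beta)\ell}{\beta}\right\}^{\beta/(1+\beta)} .$$

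For $\beta=1/2$ this is asymptotically $(\pi m/2)^{2/3}(3\ell)^{1/3}$, while $\sigma$ is of order $m$, the size of the total itself. The population contains the weight $m^{1/\beta}$, which far exceeds $\Delta$. By Theorem 6(i), the constant remains sharp as $\alpha\to0$ even if the analyst is told the true largest weight.

### 5.3 A small sample

Suppose that two positive cases are sampled, with weights $10$ and $1000$. Then $\hat T=1010$, and the Wald limit at $\alpha=0.05$ is negative. In (5),
$$P_G(G_1+G_2>t)=\frac{0.1\,(0.999)^t-0.001\,(0.9)^t}{0.099},$$
which first falls below $0.95$ at $t=62$. Thus $\hat L_G=62$.

## 6 Discussion

When the weights of unsampled units are hidden, the design-based problem has an efficiency bound at each population, and one procedure attains it at all of them as the confidence level tends to one. The gain promised by augmentation can be combined with guaranteed coverage only if something is known about the unseen weights. A survey agency can supply such knowledge by publishing the largest weight on its frame.

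The results have limitations. First, at a fixed level without Condition 2, we have established optimality only up to a constant factor. Second, item nonresponse is treated without an ignorability assumption, so estimated response models are not covered. Third, the lower bounds assume that nothing beyond a large cap is known about the unseen weights. A known fixed sample size is information of this kind. For dependent designs we therefore claim only a minimax property over the class in Condition 3, which generally excludes cluster sampling. Finally, under a small cap we have not treated estimation of the numbers $c_i$, nor proved a matching lower bound.

## Supplementary material

### A. A change of measure

Fix a population and $s>0$. Write
$$v_i=sa_i,\qquad h_i=h_i(s),\qquad g_i=h_ie^{-v_i}=1+(w_i-1)(1-e^{-v_i}),$$
$$\varepsilon_i=1-1/g_i=(1-p_i)(1-1/h_i).$$
Then $1\le g_i\le w_i$, and (6) reads $\Psi'(s)=\sum_ia_i\varepsilon_i$.

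We define two joint laws for the sample and a set $H$ of hidden units.

- Under $\tilde P$, draw the Poisson sample. Then put each unsampled unit in $H$ independently with probability $1-1/h_i$.
- Under $Q$, put each unit in $H$ independently with probability $\varepsilon_i$. Then draw a Poisson sample from the other units.

Under both laws the sampled units show their original records. The data have their true law under $\tilde P$. The units are independent, with the following probabilities.

| State of unit $i$ | $\tilde P$ | $Q$ | Log ratio $\xi_i$ |
|---|---|---|---|
| sampled | $p_i$ | $p_i/g_i$ | $\log g_i$ |
| unsampled, not hidden | $(1-p_i)/h_i$ | $(1-p_i)/g_i$ | $-v_i$ |
| hidden | $\varepsilon_i$ | $\varepsilon_i$ | $0$ |

Thus $A=\sum_i\xi_i=\log(d\tilde P/dQ)$, and $H$ has the same law under both measures. Put $T_H=T-\sum_{i\in H}a_i$. We treat the absence of a cap as $B=\infty$, with $\kappa_\infty=0$.

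**Lemma 1.** *Suppose that $L$ is valid under the cap $B\le\infty$ and the population obeys the cap. Then*
$$\tilde E\{1(L>T_H)e^{-A}\mid H\}=Q(L>T_H\mid H)\le\alpha e^{\kappa_B|H|}.$$

*Proof.* The equality holds because $H$ has the same law under both measures.

For finite $B$, form a new population by giving every unit of $H$ the outcome $0$ and the weight $B$. Its frame is unchanged, and its value of $T$ is $T_H$. With probability $e^{-\kappa_B|H|}$ no unit of $H$ is sampled. Conditionally on that event, the data have law $Q(\cdot\mid H)$. Validity at the new population gives the inequality. Without a cap, let $B\to\infty$. ∎

Define
$$I(s)=\tilde EA,\qquad J(s)=\sum_i\min(v_i,1)\,\varepsilon_i .$$
Both functions are continuous and vanish at $s=0$.

**Lemma 2.** *We have $I=s\Psi'-\Psi$, $\ 0\le I\le J\le s\Psi'$, and $\sum_i\tilde E\xi_i^2\le2J$. Conditionally on $i\in H$, the variable $A$ has mean at most $I$ and variance at most $2J$ under $\tilde P$.*

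*Proof.* The table gives $A=\sum_i\delta_i\log h_i-sT_H$, and $\tilde ET_H=T-\Psi'(s)$. This proves the first identity, which also holds unit by unit.

Drop the index $i$. The mean $\tilde E\xi$ is a Kullback–Leibler divergence, so it is nonnegative. It is at most $v\varepsilon$, because the unit's contribution to $\Psi$ is nonnegative. It is also at most $p\log g\le(g-1)/g=\varepsilon$. Hence $0\le I\le J$, and $J\le s\Psi'$ is immediate.

For the second moment, use $(\log g)^2\le(g-1)^2/g$ and $p(g-1)\le\min(v,1)$ to obtain $p(\log g)^2\le\min(v,1)\varepsilon$. Also, for $v>0$,
$$\frac{(1-p)v^2}{h}=\frac{\varepsilon v^2}{h-1}\le\frac{\varepsilon v^2}{e^v-1}\le\min(v,1)\varepsilon .$$
Finally, conditioning on $i\in H$ sets $\xi_i=0$ and leaves the other terms unchanged. ∎

### B. Technical proofs

**Proof of Theorem 1.** For units with $\varepsilon_i>0$, let $\beta_i=\tilde P(L>T_H\mid i\in H)$. For every $s$,
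$$E(T-L)_+\ge\tilde E\{(T-T_H)1(L\le T_H)\}=\sum_ia_i\varepsilon_i(1-\beta_i). \tag{7}$$
By (2) and Lemma 2,
$$\Delta\le\Psi'(s)+\frac{\ell-I(s)}s,\qquad \Delta\le\lim_{s\to\infty}\Psi'(s). \tag{8}$$

*The first factor.* Put $I_0=(\ell-\log2)/2$ and suppose that $I(s)\le I_0$. Apply the data-processing inequality to the event $\{L>T_H\}$ under $\tilde P(\cdot\mid i\in H)$ and $Q(\cdot\mid i\in H)$. Lemmas 1 and 2 give $\beta_i\ell-\log2\le I_0$, so $1-\beta_i\ge I_0/\ell$. By (7),
$$E(T-L)_+\ge(I_0/\ell)\Psi'(s).$$
If $I(s)=I_0$ for some $s$, then (8) and $I\le s\Psi'$ give $\Delta\le(\ell/I_0)\Psi'(s)$. Otherwise $I(s)<I_0$ for all $s$, and we let $s\to\infty$. In both cases $E(T-L)_+\ge(I_0/\ell)^2\Delta$.

*The second factor.* Let $0<\eta\le1$ and suppose that $I(s)+\eta J(s)\le\ell$. Put $d=\ell-I(s)$. Since $I\le J$,
$$d\ge\eta J,\qquad d\ge\frac{\eta\ell}{1+\eta}.$$
Split according to whether $A\le I+d/2$. Lemma 1 and Chebyshev's inequality give
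$$\beta_i\le\alpha e^{I+d/2}+\frac{8J}{d^2}=e^{-d/2}+\frac{8J}{d^2}\le\frac9{\eta d}\le\frac{9(1+\eta)}{\eta^2\ell}. \tag{9}$$
If $I+\eta J=\ell$ for some $s$, then (8) and $J\le s\Psi'$ give $\Delta\le(1+\eta)\Psi'(s)$. Otherwise we let $s\to\infty$. In both cases (7) yields
$$E(T-L)_+\ge\left(1-\eta-\frac9{\eta^2\ell}\right)\Delta .$$
Take $\eta=3\ell^{-1/3}$. If this exceeds one, the asserted factor is negative and there is nothing to prove.

*Intervals.* Here $T=Y$, and
$$U-L\ge(T-L)_+1(U\ge T)+(U-T)_+1(L\le T).$$
Let $w_i$ alone tend to infinity, with all outcomes unchanged. Coverage at these populations gives $P(U<T\mid\delta_i=0)\le\alpha$. Under $\tilde P$, the data given $i\in H$ have the same law as the data given $\delta_i=0$. Hence (7) holds for $E\{(T-L)_+1(U\ge T)\}$, with $\beta_i+\alpha$ in place of $\beta_i$. The argument for the second factor bounds this term below by $(1-4\ell^{-1/3}-\alpha)\Delta$. The other term is symmetric. ∎

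**Proof of Theorem 2.** By Condition 2, there is a sequence $\epsilon_N\to0$ such that the units with $w_ia_i>\epsilon_N\sigma$ contribute $o(\sigma^2)$ to $\sigma^2$. Apply the construction of Section A to the remaining units only, with $s=t/\sigma$. The excluded units are never hidden and have $\xi_i=0$, so Lemma 1 is unaffected. The sums below, and $\Psi$, refer to the remaining units.

Uniformly over these units, $w_iv_i\to0$. Both $\log g_i$ and $\varepsilon_i$ therefore equal $\{1+o(1)\}(w_i-1)v_i$. It follows that
$$\Psi'(s)=\{1+o(1)\}t\sigma,\qquad \Psi(s)\to t^2/2,\qquad I(s)\to t^2/2 .$$
The table also gives
$$\sum_i\tilde E\{\xi_i-(\delta_iw_i-1)v_i\}^2=o(1)\sum_i(w_i-1)v_i^2=o(1).$$
By independence and the central limit theorem, $A\to N(t^2/2,t^2)$ in distribution under $\tilde P$. The variable $T-T_H$ has mean $\Psi'(s)$ and variance at most $\epsilon_N\sigma\Psi'(s)$. Hence $(T-T_H)/\sigma\to t$ in probability.

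Put $k=tz_\alpha-t^2/2$. By Lemma 1,
$$\tilde P(L>T_H)\le e^k\alpha+\tilde E(1-e^{k-A})_+ . \tag{10}$$
The last integrand is bounded and continuous in $A$. Under the limiting law, $P(A>k)=\Phi(t-z_\alpha)$ and $E\{e^{-A}1(A>k)\}=\alpha$. The right side of (10) thus tends to $\Phi(t-z_\alpha)$.

Consequently $\limsup P(T-L\le t'\sigma)\le\Phi(t-z_\alpha)$ whenever $t'<t$. Letting $t$ decrease to $t'$ proves (3). ∎

**Proof of Corollary 1.** If the conclusion fails, the limits are valid at some level $\alpha<1$ along a subsequence. Then (3) gives $(t-\mu)/\rho\le t-z_\alpha$ for all $t>0$, which is false for large $t$. ∎

**Proof of Theorem 3.** We allow signed values, for use in Theorem 6. For real numbers $b_i$, put
$$\lambda_i(s)=1-e^{-sb_i},\qquad f_i(s)=1+\lambda_i(s)(\delta_iw_i-1),\qquad M(s)=\prod_if_i(s).$$
Let $[0,\bar s)$ be an interval on which every $f_i$ is positive for both values of $\delta_i$. We claim that
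$$P\Big\{\sup_{s<\bar s}M(s)>1/\alpha\Big\}\le\alpha. \tag{11}$$

Let $\tau=\inf\{s<\bar s:M(s)\ge1/\alpha\}$, with $\inf\emptyset=\infty$. For $s<\bar s$,
$$M(s\wedge\tau)=1+\sum_i\int_0^s\lambda_i'(t)\,(\delta_iw_i-1)\,1(\tau>t)\prod_{j\ne i}f_j(t)\,dt .$$
Fix all indicators except $\delta_i$, and let $\tau^1$ and $\tau^0$ be the values of $\tau$ when $\delta_i=1$ and $\delta_i=0$. The conditional mean of $(\delta_iw_i-1)1(\tau>t)$ is
$$(1-p_i)\{1(\tau^1>t)-1(\tau^0>t)\}.$$
If $b_i\ge0$, changing $\delta_i$ from $0$ to $1$ raises the whole path of $M$. Then $\tau^1\le\tau^0$, so this mean is nonpositive, while $\lambda_i'\ge0$. If $b_i<0$, both signs are reversed.

Every term in the sum therefore has nonpositive expectation, and $EM(s\wedge\tau)\le1$. Since $M\ge0$, we obtain $P(\tau\le s)\le\alpha$. Letting $s$ increase to $\bar s$ proves (11).

Now take $b_i=a_i$ and $\bar s=\infty$. Then
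$$\log M(s)=\sum_i\delta_i\log h_i(s)-sT,$$
so $\hat L>T$ exactly when $\sup_sM(s)>1/\alpha$. This proves validity.

For every $s$ we have $T-\hat L\le\{\ell-\log M(s)\}/s$. Also $E\log M(s)=-\Psi(s)$, and $E\{\log M(s)-\ell\}_+\le e^{-\ell}EM(s)=\alpha$. Hence
$$E(T-\hat L)_+\le\frac{\ell+\Psi(s)+\alpha}{s}\le\left(1+\frac\alpha\ell\right)\frac{\ell+\Psi(s)}s . \tag{12}$$
Minimizing over $s$ completes the proof. ∎

For Theorem 4, consider the following sequential experiment. Arrange $k$ units in some order. Perform independent trials on the first unit, with its own success probability, until one succeeds. Then move to the next unit, and so on. Call a unit *completed* once it has had its success.

**Lemma 3.** *For any $p_1,\dots,p_k\in(0,1)$, there is a random ordering, independent of the trials, such that the set of units completed in the first $k$ trials is a Poisson sample with inclusion probabilities $p_1,\dots,p_k$.*

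*Proof.* We use induction on $k$. The case $k=1$ is clear.

Fix an ordering of $k$ units and relabel them $1,\dots,k$. Put $S_0=0$ and $S_j=G_1+\dots+G_j$, where $G_j$ is geometric with success probability $p_j$. Define $S_{k+1}$ in the same way, using an arbitrary auxiliary $p_{k+1}\in(0,1)$. Let $\phi_j(n)=P(S_j=n)$, which for $j\ge1$ is positive exactly when $n\ge j$. The number $m$ of units completed in $k$ trials satisfies $P(m\ge j)=P(S_j\le k)$.

Add a new unit with success probability $p=1-q$ and geometric waiting time $G$. Define
$$\gamma_j=\frac{\phi_{j+1}(k+1)}{\sum_{n\ge0}q^n\phi_{j+1}(k+1-n)},\qquad j=0,\dots,k .$$
Then $\gamma_k=1$. Each $\phi_j$ is log-concave, being a convolution of log-concave sequences. Hence
$$\frac{\phi_{j+1}(n)}{\phi_j(n)}=\sum_{l\ge1}P(G_{j+1}=l)\frac{\phi_j(n-l)}{\phi_j(n)}$$
is nondecreasing in $n\ge j$. It follows that $\phi_j(k+1-n)/\phi_j(k+1)$ is nonincreasing in $j$, so $\gamma_j$ is nondecreasing.

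We may therefore draw $K\in\{0,\dots,k\}$ with $P(K\le j)=\gamma_j$. Insert the new unit immediately after the first $K$ old units, and run $k+1$ trials. Let $m'$ be the number of old units completed, and let $\chi$ indicate completion of the new unit. For $1\le j\le k$,
$$\begin{aligned}
P(m'\ge j)&=P(S_j\le k+1)-\gamma_{j-1}P(S_j\le k+1<S_j+G)\\
&=P(S_j\le k+1)-\gamma_{j-1}\sum_{n\ge0}q^n\phi_j(k+1-n)=P(S_j\le k).
\end{aligned}$$
Thus $m'$ has the law of $m$.

For any integer-valued $X$ independent of $G_{j+1}$,
$$P(X\le n<X+G_{j+1})=P(X+G_{j+1}=n+1)/p_{j+1}.$$
Using this identity twice, we find for $0\le j\le k$ that
$$\begin{aligned}
P(m'=j,\ \chi=1)&=\gamma_jP(S_j+G\le k+1<S_{j+1}+G)\\
&=\frac{\gamma_j\,p}{p_{j+1}}\sum_{n\ge0}q^n\phi_{j+1}(k+1-n)=\frac{p\,\phi_{j+1}(k+1)}{p_{j+1}}=p\,P(m=j).
\end{aligned}$$
So $\chi$ is Bernoulli with mean $p$ and is independent of $m'$. Averaging over the random ordering of the old units completes the induction. ∎

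**Proof of Theorem 4.** (i) Only the $T$ units with $a_i=1$ matter. Removing such a unit with $w_i=1$ lowers both $T$ and $\sum_i\delta_ia_iG_i$ by one, so we may assume $p_i<1$.

For a set $F$ of these units, put $R(F)=P_G(\sum_{i\in F}G_i\le T)$. Then $\hat L_G>T$ exactly when the sampled set $F$ has $R(F)\le\alpha$. For a fixed ordering, let $F_j$ be the first $j$ units and let $m$ be the number completed in $T$ trials. We have $R(F_j)=P(m\ge j)$, and hence $P\{R(F_m)\le\alpha\}\le\alpha$. Averaging over the random ordering of Lemma 3 proves validity.

Since $Ee^{-sG_i}=1/h_i(s)$ when $a_i=1$,
$$P_G\Big(\sum_i\delta_ia_iG_i\le t\Big)\le\exp\Big\{st-\sum_i\delta_i\log h_i(s)\Big\}.$$
If $t<\hat L$, the right side is below $\alpha$ for some $s$. Therefore $\hat L_G\ge\hat L$.

We next record a consequence of Condition 2 that holds for all outcomes in $[0,1]$. Fix $\epsilon>0$. Since $\sigma\to\infty$, units with $w_ia_i>\epsilon\sigma$ eventually have $w_i\ge2$. The probability that any of them is sampled is then at most
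$$2(\epsilon\sigma)^{-2}\sum_i(w_i-1)a_i^2\,1(w_ia_i>\epsilon\sigma)\to0 .$$
The contribution of the other units to $\hat\sigma^2$ has mean $\{1+o(1)\}\sigma^2$ and variance at most $\epsilon^2\sigma^4$. Together with Lindeberg's theorem, this gives
$$\max_i\delta_iw_ia_i=o_p(\sigma),\qquad \hat\sigma/\sigma\to_p1,\qquad (\hat T-T)/\sigma\to_dN(0,1). \tag{13}$$

Given the sample, $\sum_i\delta_ia_iG_i$ has mean $\hat T$ and variance $\hat\sigma^2$. The fourth central moment of $G_i$ is at most $10w_i^2\operatorname{var}(G_i)$. By (13), Lyapunov's condition holds in probability, so $\hat L_G=\hat T-z_\alpha\sigma+o_p(\sigma)$.

(ii) The limiting law follows from (13). Let $\mathcal E$ be the event on which the Wald formula is used. For validity, it suffices to show that
$$\limsup P(\hat T-T>z_{\alpha'}\hat\sigma,\ \mathcal E)\le\alpha'$$
along any sequence of populations and values $\epsilon\to0$. We may pass to subsequences.

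Put $b_i=w_ia_i$, so that
$$\hat T-T=\sum_i(\delta_i-p_i)b_i,\qquad \hat\sigma^2=\sum_i\delta_i(1-p_i)b_i^2 .$$
Order the units by decreasing $b_i$. Let $F$ be the shortest initial segment with $\sum_Fp_i(1-p_i)\ge\epsilon^{-1/2}$, or the whole population if there is none. Then $X=\sum_F\delta_i(1-p_i)$ satisfies $\epsilon X\to0$ in probability. On $\mathcal E$, the units of $F$ contribute at most $\epsilon X\hat\sigma$ to $\hat T-T$ and at most $\epsilon^2X\hat\sigma^2$ to $\hat\sigma^2$.

Let $V$ and $\hat V$ be the contributions of the other units to $\sigma^2$ and $\hat\sigma^2$, and let $b$ be their largest $b_i$. If $V=0$, then $P(\mathcal E)\to0$. Otherwise some unit of $F$ is sampled with probability tending to one. Hence, outside an event of vanishing probability, $\mathcal E$ implies $b^2\le2\epsilon^2\hat V$.

If $b^2>\epsilon V$, Markov's inequality gives $P(\mathcal E)\to0$. If $b^2\le\epsilon V$, the sum over the other units obeys the central limit theorem and $\hat V/V\to1$ in probability. The required inequality follows in both cases. ∎

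**Proof of Theorem 5.** Use $f_i$, $\lambda_i$ and $M$ from the proof of Theorem 3, with $b_i=a_i$. The function $\log M$ is concave and vanishes at zero.

For $t_i\ge0$, expanding $\prod_i\{1+\delta_i(e^{t_i}-1)\}$ and applying Condition 3 shows that $E\exp(\sum_i\delta_it_i)$ is at most its value under Poisson sampling. In particular,
$$EM(s)\le1,\qquad EM(s)^{1/2}\le\prod_iEf_i(s)^{1/2}.$$
The contribution of unit $i$ to $\Psi$ is $\Psi_i=E(f_i-1-\log f_i)$.

Let $s_1$ and $s_2$ be the largest points of $(0,1]$ with $\Psi(s_1)\le e^{-u}$ and $\Psi(s_2)\le7u$. We bound the probability that $\log M(s)>u+1$ for some $s$ in each of three ranges.

*The range $s\le s_1$.* Call a unit large if $g_i(s_1)>2$. A large unit has $\Psi_i(s_1)\ge p_i(1-\log2)\ge p_i/16$. For the other units, use $f-1-\log f\ge(f-1)^2/4$ on $(0,2]$ and $\lambda_i(s_1)\ge s_1a_i/2$ to obtain
$$\Psi_i(s_1)\ge s_1^2(w_i-1)a_i^2/16 .$$
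If no large unit is sampled, concavity gives $\log M(s)\le s\sum(\delta_iw_i-1)a_i$, with the sum taken over the other units. The indicators have nonpositive covariances. A union bound and Chebyshev's inequality therefore bound the probability by $16\Psi(s_1)\le16e^{-u}$.

*The range $s_2<s\le1$.* If this range is nonempty, then $\Psi(s_2)=7u$. By concavity the event implies $M(s_2)>1$. For $f\ge e^{-1}$, comparison of second derivatives shows that
$$1+(f-1)/2-f^{1/2}\ge(f-1-\log f)/7 .$$
Since $f_i(s_2)\ge e^{-1}$, the probability is at most $EM(s_2)^{1/2}\le e^{-\Psi(s_2)/7}=e^{-u}$.

*The range $s_1<s\le s_2$.* If this range is nonempty, then $\Psi(s_1)=e^{-u}$, and convexity gives $s_2/s_1\le7ue^u$. The grid $s_1(1+1/u)^k$, $k\ge0$, has at most $1+(u+1)(u+\log7u)$ points in $[s_1,s_2]$. If $\log M(s)>u+1$, concavity gives $\log M>u$ at the nearest grid point not exceeding $s$. At each grid point this has probability at most $e^{-u}$.

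Adding the three bounds proves validity.

The mean of $\log M(s)$ depends only on the first-order inclusion probabilities. As in (12), $E(T-\hat L_D)_+\le\{u+2+\Psi(s)\}/s$ for $s\le1$. For $s>1$, we use the bound at $1$ together with $\Psi(1)\le\Psi(s)/s$. Since $u\ge\ell$, minimizing over $s$ gives the stated inequality. ∎

**Proof of Theorem 6.** (i) For binary outcomes, $\tilde E|H|=\Psi'(s)$. If $I(s)\le\ell$, convexity gives
$$\ell+\Psi(t)\ge\ell+t\Psi'(s)-I(s)\ge t\Psi'(s)\qquad\text{for all }t>0,$$
so $\Psi'(s)\le\Delta$. Thus $\tilde E(|H|\mid i\in H)\le1+\Delta$.

Fix $\eta$ and repeat the derivation of (9), splitting also according to whether $\kappa_B|H|\le d/4$. This gives
$$\beta_i\le e^{-d/4}+\frac{8J}{d^2}+\frac{4\kappa_B(1+\Delta)}{d}.$$
Since $\kappa_B\le2/B$ and $d\ge\max\{\eta J,\ \eta\ell/(1+\eta)\}$, the right side tends to zero uniformly. By (7) and (8), $E(T-L)_+\ge\{1-o(1)\}\Delta/(1+\eta)$. Now let $\eta\to0$.

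At a fixed level, the construction in the proof of Theorem 2 has $\tilde E|H|=O(\sigma)=o(B)$. Hence $A+\kappa_B|H|$ has the same limiting law as $A$. By Lemma 1, inequality (10) holds with this variable in place of $A$, and (3) follows.

(ii) Take $b_i=a_i-c_i\ge-1$ and $\bar s=\kappa_B$. For $s<\kappa_B$,
$$1+w_i(e^{sb_i}-1)\ge1-B(1-e^{-s})>0 .$$
Thus (11) applies and proves validity.

Inequality (12) holds for $s<\kappa_B$, with $b_i$ in place of $a_i$ in $\Psi$. If $B\ell^{1/2}=o(\sigma_c)$, take $s=(2\ell)^{1/2}/\sigma_c=o(1/B)$. Formula (6) then gives $\Psi(s)=\{1+o(1)\}s^2\sigma_c^2/2$, which proves the bound on the expected shortfall.

Finally, if all $b_i=0$, then $\hat L_c=T-\ell/\kappa_B\ge T-B\ell$. ∎

## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

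Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Basu, D. (1971). An essay on the logical foundations of survey sampling, part one. In *Foundations of Statistical Inference*. Holt, Rinehart and Winston.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Statist.* 39, 830–838.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Deep, V., Bassamboo, A. and Juneja, S. (2025). Asymptotic optimality theory of confidence intervals of the mean. arXiv preprint.

Fay, M. P. and Feuer, E. J. (1997). Confidence intervals for directly standardized rates: a method based on the gamma distribution. *Statist. Med.* 16, 791–801.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 451–467.

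Godambe, V. P. (1955). A unified theory of sampling from finite populations. *J. R. Statist. Soc. B* 17, 269–278.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. *Ann. Math. Statist.* 36, 1707–1722.

Hartley, H. O. and Rao, J. N. K. (1968). A new estimation theory for sample surveys. *Biometrika* 55, 547–557.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Am. Statist. Assoc.* 47, 663–685.

Karampatziakis, N., Langford, J. and Mineiro, P. (2020). Empirical likelihood for contextual bandits. *Adv. Neural Inf. Process. Syst.* 33.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Korn, E. L. and Graubard, B. I. (1998). Confidence intervals for proportions with small expected number of positive counts estimated from survey data. *Survey Methodol.* 24, 193–201.

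Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Am. Statist. Assoc.* 115, 1851–1860.

Manski, C. F. (1989). Anatomy of the selection problem. *J. Human Resources* 24, 343–360.

Ming, J., Shen, Y. and Wang, R. (2026). Optimized combination of independent or simultaneous e-values. arXiv preprint.

Morikawa, K., Beppu, K. and Aida, W. (2023). Efficient multiple-robust estimation for nonresponse data under informative sampling. arXiv:2311.06719.

Morikawa, K., Terada, Y. and Kim, J. K. (2025). Semiparametric adaptive estimation under informative sampling. *Ann. Statist.* arXiv:2208.06039.

Pfeffermann, D. (1993). The role of sampling weights when modeling survey data. *Int. Statist. Rev.* 61, 317–337.

Sakhi, O., Aouali, I., Alquier, P. and Chopin, N. (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *Adv. Neural Inf. Process. Syst.* 37.

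Shekhar, S. and Ramdas, A. (2023). On the near-optimality of betting confidence sets for bounded means. arXiv preprint.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv preprint.

Wang, W. and Zhao, L. H. (2003). Nonparametric tests for the mean of a non-negative population. *J. Statist. Plann. Inference* 110, 75–96.

Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS J. Data Sci.* 1.
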